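\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}
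\newcommand{\bX}{\mathbf{X}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bmu}{\bm{\mu}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\allowdisplaybreaks

\title[A two level Stokes element on tetrahedral meshes]
{A stable two level Stokes element without face unknowns on tetrahedral meshes, with an application to Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the three dimensional two level Stokes element. The velocity is continuous and piecewise linear, with unknowns at the vertices and edge midpoints of a tetrahedral mesh, and the pressure is constant on each tetrahedron. No unknown lies inside a face, and the usual subdivision can produce spurious pressures. We prove that it is enough to subdivide the faces differently. On every shape-regular mesh in which each interior face has an interior vertex, each face can be cut into four triangles so that the pair is inf-sup stable, with a constant that depends only on the domain and the shape regularity. No node is moved, and no unknown or stabilization term is added. The cuts depend on the geometry of the mesh and are found in linear time. We also obtain a local Fortin operator and an exactly divergence-free variant. We apply the element to box constrained Dirichlet boundary control of the Stokes equation with an outflow condition and a flat control boundary. The energy error has the optimal order $s$ when the control and the velocities lie in $\bH^{1+s}(\Omega)$ and the pressures in $H^s(\Omega)$, where $0<s\le1$ and $s\ne\frac12$.
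\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^3$ be a Lipschitz polyhedron. We are concerned with the discretization of the control problem
\begin{equation}\label{cost}
\min\ J(\bu,\by)=\frac12\norm{\bu-\bu_d}_{0,\Omega}^2+\frac\rho2\norm{\nabla\by}_{0,\Omega}^2,
\end{equation}
where the state solves
\begin{equation}\label{stokes}
\begin{gathered}
-\Delta\bu+\nabla p=\mathbf f,\qquad \nabla\cdot\bu=0\quad\text{in }\Omega,\\
\bu=\by\ \text{ on }\Gamma_C,\qquad \bu=\mathbf 0\ \text{ on }\Gamma_D,\qquad
\frac{\partial\bu}{\partial\bn}-p\bn=\mathbf 0\ \text{ on }\Gamma_N,
\end{gathered}
\end{equation}
and the control obeys $\by_a\le\by\le\by_b$ on $\Gamma_C$. The precise setting is given in Section \ref{sec:cont}.

Dirichlet controls in the energy space were analyzed in \cite{OPS,CGN} for the Poisson equation and in \cite{GMSZ} for the Stokes equation. Problem \eqref{cost}--\eqref{stokes} was posed in two dimensions by Gudi and Sau \cite{GS}. They take the pressure piecewise constant on a coarse mesh, and the velocity and the control piecewise linear on the mesh obtained by joining the edge midpoints. This two level pair suits the problem well. It is conforming, it conserves mass on each coarse element, and bounds imposed at the nodes hold on all of $\Gamma_C$. Its stability comes from the fact that every coarse edge contains a node, which is used to correct the flux through that edge.

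In three dimensions the fluxes pass through faces, and a face has no node in its interior. The standard conforming pairs with piecewise constant pressure therefore carry unknowns on the faces, in the form of bubbles or cubic polynomials; see \cite{BR,BBF,GN}. Ten-node elements with constant pressure are nevertheless used in computations, for instance the composite tetrahedron of \cite{TMRO}. The available theory concerns mainly the quadratic pair $\mathbf P_2$--$P_0$. Zhang and Zhang \cite{ZZ} proved that it is stable on a special class of meshes made from hexahedra. Diening, Storn and Tscherpel \cite{DST} showed by an example that it is not stable in general. Their example also applies to the direct three dimensional version of the two level pair, whose Stokes matrix is singular on a common structured mesh (Example \ref{ex:unstable}). For some other pairs, stability has been obtained by modifying the mesh \cite{GR}. We do not know of an earlier stability theorem on general tetrahedral meshes for a conforming ten-node velocity and a piecewise constant pressure.

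In this article we keep the mesh and all ten nodes where they are, and use a different freedom. A triangle with its three edge midpoints has four triangulations. Our main result, Theorem \ref{thm:stable}, says the following.

\begin{quote}
\emph{Let a shape-regular tetrahedral mesh be given in which each interior face has an interior vertex. Then one of the four triangulations can be selected on each face so that the two level pair is uniformly inf-sup stable.}
\end{quote}

The mesh may be graded and may have any symmetries or coplanar faces. Each tetrahedron is filled by joining its sixteen surface triangles to the barycenter, which carries no unknown. The condition on interior faces cannot simply be omitted, but it can always be arranged by local splitting (Remark \ref{rem:A}). The selection is a computation of bounded size at each vertex. No rule that depends only on the shape of a face works on all meshes (Example \ref{ex:unstable}).

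The proof works on vertex patches, as in the macroelement technique \cite{St}. The faces at a vertex form a planar graph. By Euler's formula and the matroid partition theorem \cite{EF}, all of them except a forest can be assigned to the edges at the vertex, at most two to each edge. We then choose between two triangulations of each assigned face so that a Gram determinant never decreases. A coloring of the vertices makes the choices on different patches independent.

With this element we extend the error estimates of \cite{GS} to three dimensions (Theorem \ref{thm:rate}). For a flat $\Gamma_C$ and solutions of regularity $\bH^{1+s}\times H^s$, with $0<s\le1$ and $s\neq\frac12$, the energy error is of order $s$. Nothing is assumed about the active set. This part uses known ideas of Falk \cite{Falk}, Chen and Nochetto \cite{CN}, and Drouet and Hild \cite{DH}.

Section \ref{sec:cont} describes the continuous problem. Section \ref{sec:disc} defines the element and proves its stability. Section \ref{sec:err} contains the error analysis. Section \ref{sec:ex} gives unstable and stable selections on structured meshes.

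\section{Continuous Control Problem}\label{sec:cont}

\subsection{Notations}
The domain $\Omega\subset\R^3$ is a bounded connected Lipschitz polyhedron. The sets $\Gamma_C,\Gamma_D,\Gamma_N\subset\partial\Omega$ are disjoint, their closures cover $\partial\Omega$, and each is the relative interior of a finite union of closed polygons. We assume that $\Gamma_C$ and $\Gamma_N$ are nonempty and that $\Gamma_C$ lies in a plane. Bold letters denote vector valued functions and spaces, and inequalities between vectors hold componentwise. The norm and seminorm of $H^t(D)$ are $\norm{\cdot}_{t,D}$ and $|\cdot|_{t,D}$, in the Sobolev--Slobodeckij sense for fractional $t$. Put
\[
a(\bw,\bv)=\int_\Omega\nabla\bw:\nabla\bv,\qquad b(\bv,q)=-\int_\Omega q\,\nabla\cdot\bv,
\]
and let $(\cdot,\cdot)$ be the inner product of $\mathbf L^2(\Omega)$. The data are $\mathbf f,\bu_d\in\mathbf L^2(\Omega)$, $\rho>0$ and vectors $\by_a\le\mathbf 0\le\by_b$ in $\R^3$. We set
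\begin{align*}
\bV&=\{\bv\in\bH^1(\Omega):\bv=\mathbf 0\text{ on }\Gamma_D\cup\Gamma_C\},\\
\bQ&=\{\bx\in\bH^1(\Omega):\bx=\mathbf 0\text{ on }\Gamma_D\cup\Gamma_N\},\\
\bQ_{ad}&=\{\bx\in\bQ:\by_a\le\bx\le\by_b\text{ a.e. on }\Gamma_C\}.
\end{align*}
On $\bV$ and $\bQ$ the seminorm $|\cdot|_{1,\Omega}$ is equivalent to the norm. The form $b$ satisfies the inf-sup condition on $\bH^1_0(\Omega)\times L^2_0(\Omega)$, where $L^2_0$ means zero mean. Since $\Gamma_N\neq\emptyset$, it does so on $\bV\times L^2(\Omega)$ too; see \cite{BBF}.

\subsection{The model problem}
The state of a control $\by\in\bQ$ is $\bu=\bw+\by$, where $(\bw,p)\in\bV\times L^2(\Omega)$ solves
\begin{equation}\label{state}
a(\bw,\bv)+b(\bv,p)=(\mathbf f,\bv)-a(\by,\bv),\qquad b(\bw,q)=-b(\by,q)
\end{equation}
for all $(\bv,q)\in\bV\times L^2(\Omega)$. The adjoint state $(\bphi,r)\in\bV\times L^2(\Omega)$ solves, for the same test functions,
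\begin{equation}\label{adjoint}
a(\bv,\bphi)+b(\bv,r)=(\bu-\bu_d,\bv),\qquad b(\bphi,q)=0.
\end{equation}
The problem is to minimize $j(\by):=J(\bu,\by)$ over $\bQ_{ad}$.

\begin{proposition}[\bf Continuous optimality system]\label{prop:cont}
There is exactly one optimal control $\by$. It is characterized by \eqref{state}, \eqref{adjoint} and
\begin{equation}\label{vi}
j'(\by)(\bx-\by)\ge0\qquad\text{for all }\bx\in\bQ_{ad},
\end{equation}
where
\begin{equation}\label{derivative}
j'(\by)\bx=\rho\,a(\by,\bx)-a(\bx,\bphi)-b(\bx,r)+(\bu-\bu_d,\bx).
\end{equation}
\end{proposition}

\begin{proof}
The functional $j$ is quadratic, continuous and strongly convex, and $\bQ_{ad}$ is nonempty, closed and convex. This gives existence, uniqueness and \eqref{vi}. Let $\bw_x+\bx$ be the state of $\bx$ for $\mathbf f=\mathbf 0$. Then $j'(\by)\bx=\rho\,a(\by,\bx)+(\bu-\bu_d,\bw_x+\bx)$, and
\[
(\bu-\bu_d,\bw_x)=a(\bw_x,\bphi)+b(\bw_x,r)=-a(\bx,\bphi)-b(\bx,r).\qedhere
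\]
\end{proof}

\section{Discrete Control Problem}\label{sec:disc}

Let $\cT_H$ be a conforming tetrahedral mesh of $\Omega$ that resolves the three parts of the boundary. The words vertex, edge and face always refer to $\cT_H$. We write $H_K$ and $H_F$ for the diameters of a tetrahedron $K$ and a face $F$, and $H=\max_K H_K$. The union of the tetrahedra that meet $K$ is $\omega_K$. We assume that the ratio of $H_K$ to the inradius of $K$ is at most $\kappa$, and that
\begin{equation}\label{A}
\text{every face not contained in $\partial\Omega$ has a vertex in $\Omega$.}\tag{A}
\end{equation}
In this section $C$ depends only on $\kappa$, unless we say otherwise.

A face can be cut into four triangles of equal area in the following ways.
\begin{itemize}
\item \emph{Red cut}: join the three edge midpoints to one another.
\item \emph{Cut with marked edge $e$}: join the midpoint of $e$ to the opposite vertex and to the two other midpoints.
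\end{itemize}
A \emph{pattern} selects one of these four cuts on every face. Given a pattern, we join the sixteen triangles on $\partial K$ to the barycenter of $K$, for every $K$. The result is a conforming fine mesh $\cT_h$, whose shape regularity depends only on $\kappa$.

Let $X_h$ consist of the continuous functions that are piecewise linear on $\cT_h$ and whose value at the barycenter of each $K$ is the mean of their values at the vertices of $K$. The unknowns of $X_h$ are the values at the vertices and edge midpoints. The space contains the continuous piecewise linear functions on $\cT_H$. Define
\begin{gather*}
\bX_h=[X_h]^3,\qquad \bX_h^0=\bX_h\cap\bH^1_0(\Omega),\qquad \bV_h=\bX_h\cap\bV,\qquad \bQ_h=\bX_h\cap\bQ,\\
\bQ_{ad}^h=\bX_h\cap\bQ_{ad},\qquad M_H=\{q\in L^2(\Omega):q|_K\in P_0(K)\ \ \forall K\in\cT_H\}.
\end{gather*}
A function in $\bQ_h$ belongs to $\bQ^h_{ad}$ exactly when its nodal values on $\Gamma_C$ satisfy the bounds.

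\begin{theorem}[\bf Stability of the two level element]\label{thm:stable}
Let $\cT_H$ have shape regularity $\kappa$ and satisfy \eqref{A}. There is a pattern, computable in at most $C\,\#\cT_H$ operations, with the following properties.
\begin{enumerate}
\item[(i)] There is a linear map $\bm\pi_h:\mathbf W^{1,1}_0(\Omega)\to\bX_h^0$ such that
\begin{equation}\label{fortin}
b(\bv-\bm\pi_h\bv,q)=0,\qquad
\norm{\nabla\bm\pi_h\bv}_{L^\infty(K)}\le\frac{C}{|K|}\norm{\nabla\bv}_{L^1(\omega_K^*)}
\end{equation}
for all $q\in M_H$ and $K\in\cT_H$. Here $\omega_K^*$ consists of at most $C$ layers of tetrahedra around $K$. In particular,
$\norm{\nabla\bm\pi_h\bv}_{L^t(\Omega)}\le C\norm{\nabla\bv}_{L^t(\Omega)}$ for $1\le t\le\infty$.
\item[(ii)] There is $\beta>0$, depending only on $\kappa$ and $\Omega$, such that
\begin{equation}\label{infsup}
\sup_{\mathbf 0\neq\bv_h\in\bX_h^0}\frac{b(\bv_h,q)}{|\bv_h|_{1,\Omega}}\ge\beta\norm{q}_{0,\Omega}\qquad\text{for all }q\in M_H\cap L_0^2(\Omega).
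\end{equation}
\item[(iii)] If $H\le H_0$, the same inequality holds with the supremum over $\bV_h$ and for all $q\in M_H$. Here $H_0$ and $\beta$ depend only on $\kappa$, $\Omega$ and $\Gamma_N$.
\end{enumerate}
\end{theorem}

The proof is given in Subsections \ref{sub:local} and \ref{sub:global}. The discrete control problem uses this pattern, with $H\le H_0$. For a control in $\bQ_h$, the discrete state and adjoint state are defined by \eqref{state} and \eqref{adjoint} with $\bV_h\times M_H$ as trial and test space. Let $j_h$ be the resulting reduced cost.

\begin{proposition}[\bf Discrete optimality system]\label{prop:disc}
The functional $j_h$ has exactly one minimizer $\by_h$ in $\bQ^h_{ad}$, characterized by
\begin{equation}\label{dvi}
j_h'(\by_h)(\bx_h-\by_h)\ge0\qquad\text{for all }\bx_h\in\bQ_{ad}^h.
\end{equation}
Its state $(\bu_h,p_H)$ and adjoint state $(\bphi_h,r_H)$ are unique. At every control in $\bQ_h$, the derivative $j_h'$ is given by \eqref{derivative} with the discrete state and adjoint state.
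\end{proposition}

\begin{proof}
The discrete Stokes problems are well posed by Theorem \ref{thm:stable}(iii). The proof of Proposition \ref{prop:cont} then applies.
\end{proof}

\subsection{A local estimate for the pressure jumps}\label{sub:local}
Give each interior face $F$ a unit normal $\bn_F$. For $q\in M_H$, let $[q]_F$ be the value of $q$ on the side to which $\bn_F$ points, minus its value on the other side. By the divergence theorem,
\begin{equation}\label{jumpform}
b(\bv,q)=\sum_{F\text{ interior}}[q]_F\int_F\bv\cdot\bn_F\qquad\text{for }\bv\in\mathbf W^{1,1}_0(\Omega).
\end{equation}
Let $\varphi_e\in X_h$ be the nodal basis function at the midpoint of an edge $e$. It vanishes on the faces that do not contain $e$. If $e\subset F$, then $\int_F\varphi_e=\nu(e,F)|F|/12$, where $\nu(e,F)$ counts the small triangles of $F$ at the midpoint of $e$:
\begin{equation}\label{weights}
\nu(e,F)=\begin{cases}3&\text{if the cut of $F$ is red},\\ 4&\text{if $e$ is the marked edge of $F$},\\ 2&\text{if another edge of $F$ is marked}.\end{cases}
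\end{equation}
Suppose that $e$ has an endpoint in $\Omega$. For $\bm\xi\in\R^3$ we then have $\varphi_e\bm\xi\in\bX^0_h$ and
\begin{equation}\label{ge}
b(\varphi_e\bm\xi,q)=\bm\xi\cdot\bg_e(q),\qquad \bg_e(q):=\frac1{12}\sum_{F\supset e}\nu(e,F)\,|F|\,[q]_F\,\bn_F .
\end{equation}
Our aim is to bound the jumps of $q$ by the vectors $\bg_e(q)$.

Fix a vertex $z\in\Omega$ with neighbors $z_1,\dots,z_n$, so that $n\le C$. Put $e_i=[z,z_i]$ and $H_z=\max_i|e_i|$. We regard a face $F=[z,z_i,z_j]$ as an arc joining $i$ and $j$. The faces at $z$ then form a simple graph $G_z$ on $\{1,\dots,n\}$, which we identify with its set of arcs. This graph is planar, as one sees by intersecting the faces with a small sphere about $z$.

For $F=[z,z_i,z_j]$ with $i<j$ put
\[
\bN_F=H_z^{-2}(z_i-z)\times(z_j-z).
\]
Then $c_0\le|\bN_F|\le1$ with $c_0=c_0(\kappa)>0$. The product $[q]_F\bn_F$ does not depend on the orientation, so in this subsection we let $\bn_F$ point along $\bN_F$. Define a vector $m_F\in(\R^3\times\R)^n$ whose blocks number $i$ and $j$ are
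\[
\big(\nu(e_i,F)\bN_F,\ 1\big)\qquad\text{and}\qquad\big(\nu(e_j,F)\bN_F,\ -1\big),
\]
and whose other blocks vanish. For every pattern and every $q\in M_H$,
\begin{equation}\label{starsystem}
\sum_{F\in G_z}[q]_F\,m_F=\Big(\big(24H_z^{-2}\bg_{e_i}(q),\ 0\big)\Big)_{i=1}^n .
\end{equation}
The vector entries follow from \eqref{ge}. For the scalar entries, note that $(z_i-z)\times(z_j-z)$ points in the direction of positive rotation about $z_i-z$ for every neighbor $j$ of $i$. The $i$-th scalar entry is therefore the sum of the increments of $q$ along a closed loop around $e_i$, which is zero.

Let $\alpha=\alpha(\kappa)\in(0,\pi/2]$ be a lower bound for all dihedral angles. Two different faces containing $e_i$ form an angle in $[\alpha,\pi]$. We call them \emph{opposite at $e_i$} if this angle exceeds $\pi-\alpha/2$. A face has at most one opposite at $e_i$, because two of them would form an angle less than $\alpha$.

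\begin{lemma}\label{lem:partition}
Every set $L\subset G_z$ has a partition $L=L_0\cup L_1\cup\dots\cup L_n$, with some parts possibly empty, such that
\begin{enumerate}
\item[(a)] $L_0$ is a forest;
\item[(b)] for $i\ge1$, the set $L_i$ consists of at most two faces containing $e_i$, and these are not opposite at $e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The forests are the independent sets of a matroid on $L$; let $r_0$ be its rank function. For $i\ge1$, being equal or opposite is an equivalence relation on the faces containing $e_i$, with classes of size at most two. The sets allowed in (b) consist of at most two faces from different classes, so they too are the independent sets of a matroid. Its rank function satisfies $r_i(A)\ge1$ if $A$ has an arc at $i$, and $r_i(A)=2$ if $A$ has at least three arcs at $i$.

The matroid partition theorem \cite{EF} states that a finite set $L$ can be partitioned into sets independent in given matroids with rank functions $r_0,\dots,r_n$ if and only if
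\begin{equation}\label{rank}
\#A\le r_0(A)+r_1(A)+\dots+r_n(A)\qquad\text{for all }A\subset L.
\end{equation}
We prove \eqref{rank} by induction on $\#A$, the empty set being trivial.

Suppose that some $i$ has degree one or two in $A$. Delete the arcs at $i$. The left side decreases by at most two. Both $r_0$ and $r_i$ decrease by at least one, and no rank increases. So \eqref{rank} follows from the induction hypothesis.

Otherwise every $i$ met by $A$ has degree at least three. A connected component of $A$ with $k$ vertices then contributes $(k-1)+2k$ to the right side. By planarity it has at most $3k-6$ arcs. This proves \eqref{rank}.
\end{proof}

\begin{lemma}\label{lem:local}
For every set $L\subset G_z$, cuts of the faces in $L$ can be chosen, in at most $C$ operations, so that
\begin{equation}\label{localest}
\max_{F\in L}|t_F|\le C\,\Big|\sum_{F\in L}t_F\,m_F\Big|\qquad\text{for all }t\in\R^L.
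\end{equation}
\end{lemma}

\begin{proof}
For a finite family of vectors, let $\vol$ be the square root of its Gram determinant. It equals the product of the distances of each vector from the span of the preceding ones. In particular, it is a seminorm in each vector when the others are fixed.

Take the partition of Lemma \ref{lem:partition}, and give the faces of $L_0$ the red cut. For $F\in L_i$ with $i\ge1$ we allow two cuts. Let $m_F'$ be the vector $m_F$ obtained by marking $e_i$. Let $m_F''$ be the one obtained by marking the edge of $F$ that does not contain $z$. By \eqref{weights}, the weight of $e_i$ is $4$ in the first case and $2$ in the second. The other edge of $F$ at $z$ has weight $2$ in both cases. Hence
\begin{equation}\label{difference}
m_F'-m_F''=2d_F,
\end{equation}
where $d_F$ has the $i$-th block $(\bN_F,0)$ and no other nonzero block.

\emph{The starting family.} Consider the vectors $d_F$, $F\in L\setminus L_0$, followed by the vectors $m_F$, $F\in L_0$. Vectors $d_F$ from different sets $L_i$ are orthogonal. Two vectors from the same $L_i$ form an angle whose sine is at least $\sin(\alpha/2)$, by (b). Therefore
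\[
\vol(d_F:F\in L\setminus L_0)\ge\eta:=\big(c_0^2\sin(\alpha/2)\big)^n .
\]
Let $P$ be the orthogonal projection onto the $n$ scalar entries. It annihilates every $d_F$ and does not increase distances. So the volume of the whole family is at least $\eta\vol(Pm_F:F\in L_0)$. The vectors $Pm_F$, $F\in L_0$, are the signed incidence vectors of a forest. They are linearly independent and have integer entries, so their Gram determinant is at least one. Thus the starting family has volume at least $\eta$.

\emph{Selection of the cuts.} Go through the faces of $L\setminus L_0$ one at a time. By \eqref{difference} and the seminorm property,
\[
2\vol(\dots,d_F,\dots)\le\vol(\dots,m_F',\dots)+\vol(\dots,m_F'',\dots).
\]
Replace $d_F$ by whichever of $m_F'$ and $m_F''$ gives the larger volume, and cut $F$ accordingly. The volume never decreases, so at the end $\vol(m_F:F\in L)\ge\eta$.

This volume is the product of the singular values of the matrix with columns $m_F$. There are at most $3n$ columns, each of length at most $6$. Every singular value is therefore at most $6\sqrt{3n}$, and the smallest is at least $\eta\,(6\sqrt{3n})^{-3n}$. This proves \eqref{localest}. The number of operations is bounded in terms of $n$.
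\end{proof}

\subsection{Construction of the Fortin operator}\label{sub:global}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
\emph{Step 1: the pattern.} Color the interior vertices greedily with colors $1,\dots,\chi$, where $\chi\le C$, so that neighbors have different colors. By \eqref{A} every interior face has an interior vertex. We call the one of least color its \emph{owner}. Let $L(z)\subset G_z$ be the set of faces owned by $z$, and cut them as in Lemma \ref{lem:local}. The sets $L(z)$ are disjoint, so these choices do not conflict. Give the boundary faces the red cut. The total work is at most $C\,\#\cT_H$.

\emph{Step 2: the jumps.} In \eqref{starsystem}, move the faces not owned by $z$ to the right side. Then \eqref{localest} gives
\begin{equation}\label{recursion}
\max_{F\in L(z)}|[q]_F|\le CH_z^{-2}\sum_{e\ni z}|\bg_e(q)|+C\sum_{F\in G_z\setminus L(z)}|[q]_F|.
\end{equation}
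Each face in the last sum is owned by a neighbor of $z$ of smaller color. In particular, the sum is empty if $z$ has color $1$.

For an interior face $F$, consider the interior vertices that can be reached from its owner along at most $\chi-1$ edges. Let $\cE_F$ be the set of all edges at these vertices. It has at most $C$ members, each of length comparable to $H_F$. Applying \eqref{recursion} at most $\chi$ times in succession, we obtain
\begin{equation}\label{jumpbound}
|[q]_F|\le CH_F^{-2}\sum_{e\in\cE_F}|\bg_e(q)|\qquad\text{for all }q\in M_H .
\end{equation}

\emph{Step 3: substitutes for the face bubbles.} By \eqref{jumpbound}, the map $(\bg_e(q))_{e\in\cE_F}\mapsto[q]_F$ is a well defined linear functional on a subspace of $(\R^3)^{\cE_F}$, of norm at most $CH_F^{-2}$. Extend it to the whole space without increasing its norm. This gives vectors $\bm\xi_{F,e}$ with $|\bm\xi_{F,e}|\le CH_F^{-2}$ and $[q]_F=\sum_e\bm\xi_{F,e}\cdot\bg_e(q)$. By \eqref{ge}, the field $\bm\psi_F=\sum_{e\in\cE_F}\varphi_e\bm\xi_{F,e}\in\bX_h^0$ satisfies
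\begin{equation}\label{psi}
b(\bm\psi_F,q)=[q]_F\quad\text{for all }q\in M_H,\qquad\norm{\nabla\bm\psi_F}_{L^\infty(\Omega)}\le CH_F^{-3}.
\end{equation}
Its support lies within $C$ layers of $F$.

\emph{Step 4: proof of} (i) \emph{and} (ii). Let $I_H$ be the Scott--Zhang operator \cite{SZ} onto the continuous piecewise linear fields on $\cT_H$, chosen to preserve zero boundary values. For a face $F$ of $K$ it satisfies
\[
|K|\norm{\nabla I_H\bv}_{L^\infty(K)}+\norm{\bv-I_H\bv}_{L^1(F)}\le C\norm{\nabla\bv}_{L^1(\omega_K)}.
\]
Define
\[
\bm\pi_h\bv=I_H\bv+\sum_{F\text{ interior}}\Big(\int_F(\bv-I_H\bv)\cdot\bn_F\Big)\bm\psi_F .
\]
The identity in \eqref{fortin} follows from \eqref{jumpform} and \eqref{psi}. The bound in \eqref{fortin} holds because at most $C$ of the fields $\bm\psi_F$ are nonzero on $K$, and $H_F^3$ is comparable to $|K|$ for each of them. H\"older's inequality and the bounded overlap of the sets $\omega^*_K$ give the $L^t$ bound. The case $t=2$ and the continuous inf-sup condition give \eqref{infsup}.

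\emph{Step 5: proof of} (iii). Here $C$ may also depend on $\Omega$ and $\Gamma_N$. Fix a smooth field that vanishes near $\partial\Omega\setminus\Gamma_N$ and has flux one through $\Gamma_N$. For $H\le H_0$, its Lagrange interpolant $\bv_0\in\bV_h$ on $\cT_H$ has flux at least $1/2$, and $|\bv_0|_{1,\Omega}\le C$. Write $q\in M_H$ as $q_0+\bar q$, where $\bar q$ is the mean of $q$. Let $\Lambda$ be the supremum of $b(\bv_h,q)/|\bv_h|_{1,\Omega}$ over $\bV_h$. Since $b(\cdot,\bar q)$ vanishes on $\bX^0_h\subset\bV_h$, part (ii) gives $\norm{q_0}_{0,\Omega}\le C\Lambda$. Finally,
\[
\tfrac12|\bar q|\le|b(\bv_0,\bar q)|\le|b(\bv_0,q)|+|b(\bv_0,q_0)|\le C\Lambda.\qedhere
\]
\end{proof}

Only the traces on the faces enter $b(\cdot,q)$ for $q\in M_H$. We may therefore change the element inside each tetrahedron.

\begin{corollary}[\bf An exactly divergence-free variant]\label{cor:divfree}
Under the assumptions of Theorem \ref{thm:stable} there is a space $\widetilde\bX_h$ of continuous piecewise cubic fields, with the same unknowns and face traces as $\bX_h$, such that $\nabla\cdot\widetilde\bX_h\subset M_H$. It contains the continuous piecewise linear fields on $\cT_H$, and Theorem \ref{thm:stable} holds for it.
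\end{corollary}

\begin{proof}
We use \cite[Theorem 4.4]{GN}. On a tetrahedral mesh of a polytope, every piecewise constant function of zero mean is the divergence of a continuous field that vanishes on the boundary and is piecewise cubic on the barycentric refinement. For each of the finitely many subdivisions of the reference tetrahedron, fix a linear right inverse of the divergence of this kind, and transfer it to $K$ by the Piola map. Call the result $R_K$. Replace $\bv_h\in\bX_h$ on $K$ by
\[
\bv_h-R_K\Big(\nabla\cdot\bv_h-\frac1{|K|}\int_K\nabla\cdot\bv_h\Big).
\]
This field has constant divergence on $K$ and the same trace on $\partial K$. Fields that are affine on $K$ are unchanged. By scaling, the $L^\infty(K)$ norm of the gradient grows at most by a factor $C$. So \eqref{fortin} is preserved, and (ii) and (iii) follow as before.
\end{proof}

\begin{remark}[\bf The mesh condition]\label{rem:A}
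It is not enough that every tetrahedron has an interior vertex. Glue two tetrahedra along a face and split each at its barycenter. All of $\bX_h^0$ vanishes on the common face, so \eqref{infsup} fails for every pattern.

On the other hand, \eqref{A} can always be arranged. Take the faces that violate it one after another, and split each at its barycenter together with the two adjacent tetrahedra. Every new face contains a new interior vertex. An original tetrahedron undergoes at most four generations of splitting, so the new shape regularity depends only on $\kappa$.
\end{remark}

\begin{remark}[\bf The constant]
The proof uses no compactness argument, and all constants in Steps 1--3 can be computed from $\kappa$. The resulting lower bound for $\beta$ decreases exponentially with the number of neighbors and the number of colors. We make no claim that it is sharp. On a structured mesh one can argue directly, as in Example \ref{ex:stable}.
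\end{remark}

\section{Error Analysis}\label{sec:err}

In this section $C$ may depend on $\kappa$, $\rho$, $\Omega$, the partition of $\partial\Omega$ and the regularity index $s$, but not otherwise on the mesh. We write
\begin{align*}
\mathrm{Err}={}&|\by-\by_h|_{1,\Omega}+|\bu-\bu_h|_{1,\Omega}+\norm{p-p_H}_{0,\Omega}
+|\bphi-\bphi_h|_{1,\Omega}+\norm{r-r_H}_{0,\Omega}.
\end{align*}
Let $E_h$ be the sum of the $\bH^1$ distances of $\bw$ and $\bphi$ from $\bV_h$ and the $L^2$ distances of $p$ and $r$ from $M_H$. We begin with an estimate of Falk's type \cite{Falk}.

\begin{theorem}[\bf Abstract error estimate]\label{thm:abstract}
Let the mesh and the pattern be as in Theorem \ref{thm:stable}, with $H\le H_0$. For every $\bx_h\in\bQ^h_{ad}$,
\[
\mathrm{Err}^2\le C\big(E_h^2+|\by-\bx_h|_{1,\Omega}^2+j'(\by)(\bx_h-\by)\big).
\]
\end{theorem}

\begin{proof}
Let $(\tilde\bu_h,\tilde p_H)$ and $(\tilde\bphi_h,\tilde r_H)$ be the discrete state and adjoint state of $\bx_h$. By Theorem \ref{thm:stable}(iii), the discrete Stokes problem is quasi-optimal and uniformly stable with respect to its data \cite{BBF}. We apply this first to \eqref{state} and then to \eqref{adjoint}, and find
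\begin{equation}\label{aux}
\begin{split}
\norm{\bu-\tilde\bu_h}_{1,\Omega}+\norm{p-\tilde p_H}_{0,\Omega}&+|\bphi-\tilde\bphi_h|_{1,\Omega}+\norm{r-\tilde r_H}_{0,\Omega}\\
&\le C\big(E_h+|\by-\bx_h|_{1,\Omega}\big).
\end{split}
\end{equation}
Put $\mathbf d=\bx_h-\by_h$. We use in turn the strong convexity of $j_h$, then \eqref{dvi}, and then \eqref{vi} with $\bx=\by_h$:
\begin{align*}
\rho|\mathbf d|_{1,\Omega}^2&\le\big(j_h'(\bx_h)-j_h'(\by_h)\big)\mathbf d\le j_h'(\bx_h)\mathbf d\\
&\le\big(j_h'(\bx_h)-j'(\by)\big)\mathbf d+j'(\by)(\bx_h-\by).
\end{align*}
By \eqref{derivative} and \eqref{aux}, the first term in the last line is at most $C(E_h+|\by-\bx_h|_{1,\Omega})|\mathbf d|_{1,\Omega}$. Young's inequality gives the asserted bound for $|\mathbf d|_{1,\Omega}$, hence for $|\by-\by_h|_{1,\Omega}$. The other four errors are bounded by \eqref{aux} with $\bx_h=\by_h$.
\end{proof}

To choose $\bx_h$ we use symmetric averages, as in \cite{CN}. Let $\cJ_H\by$ be the continuous piecewise linear field on $\cT_H$ with the following vertex values. At a vertex $z\in\Gamma_C$, take the mean of $\by$ over a disc centered at $z$ that lies in the boundary faces at $z$ and has radius comparable to their diameters. At any other vertex take a Scott--Zhang functional, based on a face outside $\Gamma_C$ if the vertex is on $\partial\Omega$. Averages respect the bounds, and the remaining boundary values are zero. Hence $\cJ_H\by\in\bQ^h_{ad}$.

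Each of these functionals is exact for affine functions and is bounded on $H^1$ of the vertex patch, with the usual scaling. The argument of \cite{SZ}, with the fractional Bramble--Hilbert lemma \cite{DS}, therefore gives for $0\le s\le1$
\begin{equation}\label{interp}
\norm{\by-\cJ_H\by}_{0,K}+H_K|\by-\cJ_H\by|_{1,K}\le CH_K^{1+s}|\by|_{1+s,\omega_K}.
\end{equation}
Set
\[
R_s=\norm{\by}_{1+s,\Omega}+\norm{\bu}_{1+s,\Omega}+\norm{\bphi}_{1+s,\Omega}+\norm{p}_{s,\Omega}+\norm{r}_{s,\Omega}+\norm{\bu_d}_{0,\Omega}.
\]

\begin{lemma}\label{lem:contact}
Let $0<s\le1$, $s\ne\frac12$ and $R_s<\infty$. Then
$j'(\by)(\cJ_H\by-\by)\le CH^{2s}R_s^2$.
\end{lemma}

\begin{proof}
Put $\bv=\cJ_H\by-\by$ and $\sigma=\rho\nabla\by-\nabla\bphi+rI$. The entries of $\sigma$ lie in $H^s(\Omega)$, and
\[
j'(\by)\bx=\int_\Omega\sigma:\nabla\bx+(\bu-\bu_d,\bx).
\]

\emph{The case $s<\frac12$.} Here $H^s(\Omega)=H^s_0(\Omega)$, and differentiation maps $H^{1-s}(\Omega)$ continuously to $H^{-s}(\Omega)$ \cite[Section 1.4]{Gr}. By interpolation and \eqref{interp},
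\[
j'(\by)\bv\le CR_s\norm{\bv}_{1-s,\Omega}\le CR_s\norm{\bv}_{0,\Omega}^s\norm{\bv}_{1,\Omega}^{1-s}\le CH^{2s}R_s^2 .
\]

\emph{The case $s=\frac12+\delta$ with $0<\delta\le\frac12$.} By \eqref{vi}, $j'(\by)$ vanishes on $\bH^1_0(\Omega)$. Hence $\nabla\cdot\sigma=\bu-\bu_d$, and Green's formula gives
\[
j'(\by)\bx=\int_{\Gamma_C}\bmu\cdot\bx\quad\text{for }\bx\in\bQ,\qquad \bmu:=\sigma\bn .
\]
Let $\nabla_\Gamma$ be the tangential gradient. Since $\Gamma_C$ is flat, the trace theorem gives $\norm{\bmu}_{\delta,\Gamma_C}+\norm{\nabla_\Gamma\by}_{\delta,\Gamma_C}\le CR_s$. Moreover $\by$ is continuous on $\overline\Omega$ and vanishes on $\partial\Gamma_C$.

Fix one component, and denote it by $y,v,\mu$. By \eqref{vi}, $\mu=0$ a.e. on the open subset of $\Gamma_C$ where $y$ lies strictly between its bounds. On the rest of $\Gamma_C$, which consists of level sets of $y$, the function $\theta=|\nabla_\Gamma y|$ vanishes a.e. So $\mu\theta=0$ a.e. on $\Gamma_C$. The use of this complementarity follows Drouet and Hild \cite{DH}.

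Let $F\subset\overline{\Gamma}_C$ be a face of $K$, and let $\gamma$ be the union of the faces in $\overline\Gamma_C$ that meet $F$. A bar denotes the mean over $\gamma$. The definition of the seminorm gives $\norm{f-\bar f}_{0,\gamma}\le CH_F^\delta|f|_{\delta,\gamma}$ for $f\in H^\delta(\gamma)$. Since $\mu\theta=0$,
\begin{equation}\label{covariance}
|\bar\mu|\norm{\theta}_{L^1(\gamma)}=\Big|\int_\gamma(\mu-\bar\mu)(\theta-\bar\theta)\Big|\le CH_F^{2\delta}|\mu|_{\delta,\gamma}|\nabla_\Gamma y|_{\delta,\gamma}.
\end{equation}

For each vertex $z$ of $F$ we have $\norm{y-(\cJ_Hy)(z)}_{L^1(F)}\le CH_F\norm{\theta}_{L^1(\gamma)}$. If $z\in\Gamma_C$, this is Poincar\'e's inequality on the boundary faces at $z$. If $z\in\partial\Gamma_C$, it is Friedrichs' inequality on a fan of faces in $\overline\Gamma_C$ that leads around $z$ from $F$ to an edge in $\partial\Gamma_C$. On $F$, the function $\cJ_Hy$ is a convex combination of its three vertex values. This gives the first of the bounds
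\[
\norm{v}_{L^1(F)}\le CH_F\norm{\theta}_{L^1(\gamma)},\qquad\norm{v}_{0,F}\le CH_F^{1+\delta}|y|_{1+s,\omega_K}.
\]
The second follows from \eqref{interp} and the trace inequality on $K$. With \eqref{covariance} we conclude that
\begin{align*}
\Big|\int_F\mu v\Big|&\le\norm{\mu-\bar\mu}_{0,\gamma}\norm{v}_{0,F}+|\bar\mu|\norm{v}_{L^1(F)}\\
&\le CH_F^{1+2\delta}|\mu|_{\delta,\gamma}\big(|y|_{1+s,\omega_K}+|\nabla_\Gamma y|_{\delta,\gamma}\big).
\end{align*}
Now sum over the faces and the components. The patches have bounded overlap and $1+2\delta=2s$, so the Cauchy--Schwarz inequality gives the result.
\end{proof}

\begin{theorem}[\bf Energy error estimate of control, state and adjoint state]\label{thm:rate}
Let $\Gamma_C$ be flat, and let the mesh and the pattern be as in Theorem \ref{thm:stable}, with $H\le H_0$. Suppose that $\by,\bu,\bphi\in\bH^{1+s}(\Omega)$ and $p,r\in H^s(\Omega)$, where $0<s\le1$ and $s\ne\frac12$. Then
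\[
\mathrm{Err}\le CH^sR_s .
\]
\end{theorem}

\begin{proof}
The space $\bV_h$ contains all fields in $\bV$ that are piecewise linear on $\cT_H$, so $E_h\le CH^sR_s$. Take $\bx_h=\cJ_H\by$ in Theorem \ref{thm:abstract}, and use \eqref{interp} and Lemma \ref{lem:contact}.
\end{proof}

\begin{remark}
For $s=\frac12+\delta$ this is the order obtained in two dimensions in \cite{GS}. The regularity is a hypothesis of the theorem; how much of it is available depends on the domain and the data. The proof uses only the inf-sup condition, the inclusion $\bQ^h_{ad}\subset\bQ_{ad}$ and the presence of the coarse piecewise linear fields. It therefore also covers the element of Corollary \ref{cor:divfree}, for which $\bu_h$ and $\bphi_h$ are exactly divergence-free.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples are verified by hand. Let $\Omega=(0,1)^3$ be divided into $N^3$ equal cubes, $N\ge2$. We call their sides \emph{squares}. In the \emph{24-mesh}, every square is cut along its diagonals, and the resulting triangles are joined to the centers of the adjacent cubes. In the \emph{48-mesh}, every cube is cut along its nine planes of symmetry. Both meshes satisfy \eqref{A}.

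\begin{example}[\bf Symmetric patterns can fail]\label{ex:unstable}
Suppose that a basis function $\varphi\in X_h$ is even and that $q\in M_H$ is odd on the support of $\varphi$ under the reflection in a plane. Then $\int_\Omega q\nabla\varphi$ is normal to that plane. If this holds for two nonparallel planes, the integral vanishes.

(a) Give all faces of the 24-mesh the red cut. The eight tetrahedra at the center of an interior square form an octahedron. In coordinates along its axes, let $q=\operatorname{sign}(x_1x_2x_3)$ on the octahedron and $q=0$ outside. This is the pressure used in \cite{DST} for quadratic velocities. At the nodes on the axes, $\int_\Omega q\nabla\varphi=0$ by symmetry. Around an outer edge of the octahedron, the nonzero increments of $q$ are $\pm(1,-2,1)$. The three faces concerned have equal weights, and the third vertex of the middle face is the midpoint of the other two third vertices. So the sum in \eqref{ge} vanishes for these edges too. Thus $b(\bv_h,q)=0$ for all $\bv_h\in\bX_h$. There is one spurious pressure for each interior square, whatever the boundary conditions are.

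(b) The tetrahedra of the 48-mesh are chambers of a reflection group. Let $q=\pm1$ change sign across every interior face. Choose the cut of a face by any rule that is invariant under isometries, for instance ``always red'' or ``mark the longest edge''. Every interior node lies on at least two mirrors. Hence $b(\bv_h,q)=0$ for all $\bv_h\in\bX_h^0$, and \eqref{infsup} fails.
\end{example}

\begin{example}[\bf An explicit stable pattern]\label{ex:stable}
Consider the 24-mesh. For a square with center $x_S$ and corners $a_1,\dots,a_4$ in cyclic order, proceed as follows.
\begin{itemize}
\item If the square is interior, mark $[x_S,a_k]$ in the face $[x_S,a_k,a_{k+1}]$, for $k=1,\dots,4$, with indices modulo $4$.
\item If it lies on $\partial\Omega$ and belongs to the cube with center $x_C$, mark $[x_C,a_k]$ in the face $[x_C,x_S,a_k]$, for $k=1,\dots,4$.
\end{itemize}
Give all other faces the red cut. We show that (i)--(iii) of Theorem \ref{thm:stable} hold, uniformly in $N$.

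Call a face \emph{controlled} if its jump satisfies \eqref{jumpbound} for a set of edges within a fixed number of layers. Let $e$ be an edge with an endpoint in $\Omega$. For $F\supset e$, project the third vertex of $F$ onto a plane orthogonal to $e$, with origin on $e$, and call the result $\zeta_F$. By \eqref{starsystem}, the increments $t_F$ of $q$ around $e$ satisfy $\sum t_F=0$, and $\sum t_F\nu(e,F)\zeta_F$ is determined by $\bg_e(q)$. Hence the remaining faces at $e$ become controlled as soon as their points $\nu(e,F)\zeta_F$ are affinely independent. This is always so for one or two faces, and for three faces of which two are coplanar.

For an interior square, let $t_k$ be the jump across $[x_S,a_k,a_{k+1}]$ in a fixed normal direction. For $e=[x_S,a_k]$, the component of $\bg_e(q)$ in that direction is a fixed positive multiple of $4t_k+2t_{k-1}$. This cyclic system is strictly diagonally dominant, so the four faces in the square are controlled. Two faces then remain at each edge $[x_S,a_k]$. Thus all faces at $x_S$ are controlled.

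Every remaining interior face contains the center $x_C$ of a cube. We treat the edges at $x_C$ in the following order.
\begin{enumerate}
\item If a corner $a$ lies in $\Omega$, three red faces remain at $[x_C,a]$. Their points form an equilateral triangle.
\item If $a$ lies on exactly one boundary square of the cube, then one cube edge leads from $a$ to an interior corner. So at most three faces remain at $[x_C,a]$. Their points are among $3\zeta$, $3\zeta'$ and $2(\zeta+\zeta')$, with $\zeta,\zeta'$ linearly independent.
\item Every boundary square has a corner of this second kind. So at most three of the four faces at $[x_C,x_S]$ remain, and any three of them include a coplanar pair.
\item The faces still left join $x_C$ to cube edges that lie on edges of $\Omega$. They form a forest in $G_{x_C}$ and are removed leaf by leaf.
\end{enumerate}
Only finitely many local configurations occur, so \eqref{jumpbound} holds with a constant independent of $N$. Steps 3--5 of the proof of Theorem \ref{thm:stable} now apply.
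\end{example}

\end{document}
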